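\documentclass{amsart}

\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}
\newtheorem*{problem1}{\sc $H$-Coloring Problem}

\newcommand{\pPol}{\mathrm{pPol}}
\newcommand{\Pol}{\mathrm{Pol}}
\newcommand{\Rel}{\mathrm{Rel}}
\newcommand{\qf}[1]{\langle #1\rangle_{\nexists}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\Csp}{\textup{\textsc{Csp}}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title[Above the partial polymorphisms of a non-bipartite graph]{Above the Partial Polymorphisms of a Non-Bipartite Graph: Sublattices and Growth Rate}
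\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Baril, Couceiro and Lagerkvist proved that there are no non-trivial inclusions between the sets $\pPol(H)$ of partial polymorphisms of graphs. They also proved that a strictly larger set $\pPol(R)$ with an \NP-complete constraint problem first appears when the arity of $R$ reaches the odd-girth of $H$. We determine how rich the inclusion structure becomes past this threshold, for every non-bipartite graph $H$.

First, we characterize the lattices that embed between $\pPol(H)$ and any strictly larger $\pPol(R)$. They are the sublattices of countable products of finite upper bounded lattices. In particular, each such interval contains a copy of the whole lattice of strong partial clones on every finite set, but no copy of the five-element lattice $M_3$. The same characterization holds for the lattice of all strong partial clones on any finite set with at least two elements.

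Second, we show that the $n$-ary relations with an \NP-complete constraint problem determine $2^{(1-1/r+o(1))n^2/2}$ strong partial clones above $\pPol(H)$. Here $r$ is an explicit parameter of $H$, equal to its clique number or to one less. No complexity hypothesis is used.
\end{abstract}

\maketitle

\section{Introduction}

The purpose of this paper is to find out how much structure partial polymorphisms reveal around graph homomorphism problems. A \emph{constraint language} $\Gamma$ is a set of relations over a finite domain. An instance of the \emph{constraint satisfaction problem} $\Csp(\Gamma)$ is a conjunction of constraints $R(\bx)$ with $R\in\Gamma$, and the task is to decide whether it is satisfiable. When $\Gamma$ consists of the edge relation $E_H$ of a finite simple graph $H$, we obtain the following problem.

\begin{problem1}
The input is a graph $G$, and the question is whether $G$ admits a homomorphism to $H$.
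\end{problem1}

By a theorem of Hell and Ne\v{s}et\v{r}il~\cite{HN90}, this problem is \NP-complete for every non-bipartite $H$. Finer comparisons between such problems can be drawn from \emph{partial polymorphisms}: an inclusion $\pPol(\Gamma)\subseteq\pPol(\Gamma')$ yields a reduction from $\Csp(\Gamma')$ to $\Csp(\Gamma)$ that adds at most a constant number of variables~\cite{JLNZ}. The sets $\pPol(\Gamma)$ are called \emph{strong partial clones}, and over a fixed domain they form a lattice.

Baril, Couceiro and Lagerkvist~\cite{BCL} examined the part of this lattice above $\pPol(H)$, and found it very sparse at low arities. It contains $\pPol(H')$ for no other graph $H'$ with an edge. Moreover, a non-empty $n$-ary relation $R$ such that $\pPol(H)\subsetneq\pPol(R)$ and $\Csp(R)$ is \NP-complete exists exactly when $n$ is at least the odd-girth of $H$. Their proof supplies a single strong partial clone, defined by the shortest odd cycles. This leaves open how close to $\pPol(H)$ one can get, which configurations of inclusions occur, and how many such clones there are at a given arity. We answer these three questions for every non-bipartite $H$.

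We begin by showing that there is no closest relation. The clone $\pPol(H)$ has a unique upper cover, and no finite language determines this cover (Theorem~\ref{thm:cover}). Our first main result describes what lies in the gap that is therefore always left. If $\Gamma$ is finite and $\pPol(H)\subsetneq\pPol(\Gamma)$, then a lattice embeds in the interval between these two clones \emph{if and only if} it embeds in a product of countably many finite upper bounded lattices (Theorem~\ref{thm:sublattices}). Nothing more could be embedded, since we prove that the lattice of all strong partial clones on any finite set embeds in such a product. Every finite upper bounded lattice is realized by finite languages whose problems are all equivalent to \textsc{$H$-Coloring} up to a constant number of additional variables. Thus a strict inclusion need not reflect any difference in complexity.

Our second main result is a quantitative form of the odd-girth theorem. Let $\nu_H(n)$ be the number of distinct sets $\pPol(R)\supsetneq\pPol(H)$, where $R$ is a non-empty $n$-ary relation and $\Csp(R)$ is \NP-complete. The theorem of~\cite{BCL} tells us when $\nu_H(n)\geq 1$. We prove that, as $n\to\infty$,
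\[
\nu_H(n)=2^{\left(1-\frac{1}{r(H)}+o(1)\right)\frac{n^2}{2}},
\]
and that the lower bound is attained by pairwise incomparable clones (Theorem~\ref{thm:count}). The parameter $r(H)$ is defined by a small gadget. It equals $k-1$ for the clique $K_k$, and $2$ for every triangle-free non-bipartite graph. Hence the odd-girth decides where the structure starts, but all graphs of odd-girth at least five have the same growth rate.

The closest earlier work concerns the Boolean domain. Couceiro, Haddad, Sch\"olzel and Waldhauser~\cite{CHSW} represented the relations derived from $\{(0,0),(0,1),(1,0)\}$ by graphs. They used this to give a rough description of the corresponding interval of strong partial clones and to show that it has the size of the continuum. Our Lemma~\ref{lem:cover} adapts their representation, and Theorem~\ref{thm:cover} is in the spirit of their description. Sch\"olzel~\cite{Sch} determined the cardinalities of the Boolean intervals with a given total part. We go from cardinalities to a characterization of all sublattices, which also covers the Boolean domain (Corollary~\ref{cor:domains}). It contrasts with Bulatov's theorem~\cite{Bul} that every countable product of finite lattices embeds in the lattice of \emph{total} clones on four elements. The analogue of our counting problem for Boolean clauses of length two was solved by Bollob\'as, Brightwell and Leader~\cite{BBL}.

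Two further ideas are borrowed. Lower bounded lattices, and families of structures indexed by finite sets of integers, are established tools for lattices of quasivarieties~\cite{AD,Gor}. Naming vertices by logarithmically many markers on a frame is a device from hardness proofs for graph homomorphism; see, e.g.,~\cite{BCKM}. We state complexity consequences as reductions rather than through optimal exponential bases, since all those bases would equal $1$ by the refutation of \#ETH announced in~\cite{ETH}.

Section~\ref{sec:prel} fixes notation and states the results that we quote. Section~\ref{sec:relations} translates relations into graphs and identifies the cover of $\pPol(H)$. The two main theorems are proved in Sections~\ref{sec:sublattices} and~\ref{sec:count}, and Section~\ref{sec:conclusion} lists some open questions.

\section{Preliminaries}\label{sec:prel}

\subsection{Graphs, cores and subdivisions}

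Graphs are finite, simple and non-empty. We write $G\to G'$ if there is a homomorphism from $G$ to $G'$, and $G+G'$ for the disjoint union. The odd-girth and the clique number of $H$ are denoted by $og(H)$ and $\omega(H)$. A graph is a \emph{core} if all its endomorphisms are automorphisms. A family of graphs is \emph{mutually rigid} if the only homomorphisms between its members, equal or distinct, are the identity maps.

\begin{theorem}[see {\cite[Chapter 4]{HNbook}} and {\cite[Chapter IV]{PT}}]\label{thm:rigid}
There is an infinite mutually rigid family $A_1,A_2,\ldots$ of finite connected graphs.
\end{theorem}

Such graphs necessarily have minimum degree at least $2$, and none of them is a cycle. A class of graphs is \emph{hereditary} if it is closed under isomorphisms and induced subgraphs.

\begin{theorem}[\cite{Ale,BT}]\label{thm:ABT}
Let $\mathcal P$ be a hereditary class that contains arbitrarily large graphs, but not all graphs. Let $c$ be the largest integer such that, for some $0\leq s\leq c$, the class $\mathcal P$ contains every graph whose vertices can be partitioned into $s$ cliques and $c-s$ independent sets. Then $\mathcal P$ has $2^{(1-1/c+o(1))n^2/2}$ members with vertex set $\{1,\ldots,n\}$.
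\end{theorem}

Let $A^{(\ell)}$ be the graph obtained from $A$ by replacing each edge with a path of length $\ell$. The following facts are standard (compare~\cite{HT}), and we include the short proof.

\begin{lemma}\label{lem:subdivision}
Let $\ell\geq 3$ be odd.
\begin{enumerate}
\item If $A^{(\ell)}\to B^{(\ell)}$, then $A\to B$.
\item If $A$ is a core of minimum degree at least $2$, then $A^{(\ell)}$ is a core.
\item The graphs $A_1^{(\ell)},A_2^{(\ell)},\ldots$ are mutually rigid.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Put $\kappa(b)=b$ for each vertex $b$ of $B$. For a vertex $z$ inside the path that replaces an edge $bb'$, let $\kappa(z)$ be the one of $b,b'$ at even distance from $z$ along this path. It suffices to show that $\kappa$ sends the two ends of any walk of length $\ell$ to adjacent vertices of $B$. If the walk avoids the vertices of $B$, then it stays inside one path, and the claim follows by parity. Otherwise it splits at a vertex $b$ of $B$ into an even and an odd walk from $b$, both of length at most $\ell$. The map $\kappa$ sends the end of the even walk to $b$, and the end of the odd walk to a neighbor of $b$.

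(2) Suppose that an endomorphism of $A^{(\ell)}$ is not surjective. Its image misses an edge, say on the path that replaces $ab$. Since $a$ and $b$ have other neighbors, the remaining pieces of this path can be folded away. Hence $A^{(\ell)}\to(A-ab)^{(\ell)}$, and $A\to A-ab$ by (1). This is impossible for a core.

(3) By (1) and (2), only automorphisms of $A_i^{(\ell)}$ have to be considered. The vertices of $A_i$ are exactly those whose distance to the set of vertices of degree at least $3$ is a multiple of $\ell$. An automorphism therefore induces an automorphism of $A_i$, and so it is the identity.
\end{proof}

\subsection{Partial polymorphisms and reductions}

Relations have positive arity. A partial function $f$ on a finite set $V$ is a \emph{partial polymorphism} of a relation $R$ over $V$ if applying $f$ coordinatewise to tuples of $R$ gives a tuple of $R$ whenever all the values are defined. We write $\pPol(\Gamma)$ for the set of common partial polymorphisms of the relations in $\Gamma$, and $\Pol(\Gamma)$ for its \emph{total part}, the set of total functions in it. We abbreviate $\pPol(\{E_H\})$ by $\pPol(H)$. The sets $\pPol(\Gamma)$ are the \emph{strong partial clones} on $V$, and $\cL_V$ is the lattice that they form under inclusion. A strong partial clone is \emph{finitely related} if $\Gamma$ can be chosen finite.

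A \emph{qfpp-definition} over $\Gamma$ is a finite conjunction of equalities and of atoms $R(\bx)$ with $R\in\Gamma$. A \emph{pp-definition} may also use existential quantifiers. Let $\qf{\Gamma}$ consist of the empty relations and of all relations with a qfpp-definition over $\Gamma$. The sets $\qf{\Gamma}$ are the \emph{weak co-clones} on $V$. They form a lattice $\cW_V$, with meet $W\cap W'$ and join $\qf{W\cup W'}$.

\begin{theorem}[\cite{Gei,Rom}]\label{thm:galois}
We have $\pPol(\Gamma)\subseteq\pPol(\Gamma')$ if and only if $\Gamma'\subseteq\qf{\Gamma}$. Hence $\pPol$ is an order-reversing isomorphism from $\cW_V$ onto $\cL_V$.
\end{theorem}

A \emph{CV-reduction} is a polynomial-time many-one reduction that increases the number of variables by at most an additive constant. Two problems are \emph{CV-equivalent} if there are such reductions in both directions.

\begin{theorem}[\cite{Jea,JLNZ}]\label{thm:reductions}
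Let $\Gamma$ and $\Gamma'$ be finite languages over the same domain. If $\Gamma$ pp-defines every relation of $\Gamma'$, then $\Pol(\Gamma)\subseteq\Pol(\Gamma')$ and $\Csp(\Gamma')$ reduces to $\Csp(\Gamma)$ in polynomial time. If $\Gamma'\subseteq\qf{\Gamma}$, then there is a CV-reduction.
\end{theorem}

\subsection{Bounded lattices}

An \emph{embedding} of lattices is an injective map that preserves binary meets and joins. A finite lattice is \emph{lower bounded} if it is the image of a finitely generated free lattice under a homomorphism in which every element has a least preimage. It is \emph{upper bounded} if its dual is lower bounded. Finite distributive lattices and the pentagon $N_5$ have both properties, and the diamond $M_3$ has neither; see~\cite{FJN}. Our proofs use these notions through the following theorem.

\begin{theorem}[\cite{Ada,Rep}]\label{thm:repnitskii}
A finite lattice is lower bounded if and only if it embeds in the lattice of subsemilattices, the empty one included, of some finite semilattice.
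\end{theorem}

For a set $I$, let $\cU(I)$ be the lattice of all families of finite subsets of $I$ that contain $\emptyset$ and are closed under binary unions. The meet of $\cT$ and $\cT'$ is $\cT\cap\cT'$, and their join is $\{X\cup Y\mid X\in\cT,\ Y\in\cT'\}$.

\begin{lemma}\label{lem:U}
\begin{enumerate}
\item If the sets $I_n$ are pairwise disjoint, then $\prod_n\cU(I_n)$ embeds in $\cU(\bigcup_n I_n)$.
\item A finite lattice is lower bounded if and only if it embeds in $\cU(I)$ for some finite $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Send $(\cT_n)_n$ to the family consisting of the members of all the $\cT_n$ and of all finite sets that meet at least two of the $I_n$. This family is closed under unions, and the map is injective and preserves meets. It preserves joins because $X\cup Y\subseteq I_n$ only if $X,Y\subseteq I_n$.

(2) For finite $I$, the lattice $\cU(I)$ is a sublattice of the lattice of subsemilattices of $(2^I,\cup)$. Conversely, let $S$ be a finite join-semilattice, let $I=S\cup\{*\}$, and put $\iota(s)=\{*\}\cup\{t\in S\mid s\not\leq t\}$. Then $\iota$ is injective and $\iota(s\vee s')=\iota(s)\cup\iota(s')$. Thus $T\mapsto\iota(T)\cup\{\emptyset\}$ embeds the lattice of subsemilattices of $S$ in $\cU(I)$. Now apply Theorem~\ref{thm:repnitskii}.
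\end{proof}

\section{The relations defined by a graph}\label{sec:relations}

In this section we represent the relations in $\qf{E_H}$ by graphs, and we isolate a class of graphs on which this representation loses no information. Throughout, $V$ is the vertex set of $H$.

\subsection{Patterns and covers}

A \emph{pattern} is a finite non-empty undirected graph in which loops are allowed. A loop counts as an edge, and a pattern with a loop is non-bipartite. For a pattern $G$ and a tuple $\bx=(x_1,\ldots,x_n)$ of vertices in which every vertex of $G$ occurs, let
\[
R_{G,\bx}=\{(\varphi(x_1),\ldots,\varphi(x_n))\mid \varphi\colon G\to H\}.
\]
For a fixed $G$ these relations qfpp-define each other. We write $R_G$ when $\bx$ lists each vertex once. For a class $\cG$ of patterns, $\Rel(\cG)$ consists of the empty relations and of all $R_{G,\bx}$ with $G\in\cG$.

\begin{definition}
A pattern $G$ is \emph{covered} by $\cG$ if each edge of $G$ is the image of an edge under a homomorphism from a member of $\cG$ to $G$. The class of all patterns covered by $\cG$ is denoted by $\cG^*$.
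\end{definition}

\begin{lemma}\label{lem:cover}
For every class $\cG$ of patterns, $\qf{\Rel(\cG)}=\Rel(\cG^*)$.
\end{lemma}

\begin{proof}
Let $G\in\cG^*$, and regard its vertices as variables. For each edge choose a homomorphism $\psi\colon G'\to G$ with $G'\in\cG$ that covers it, and take the atom obtained by applying $R_{G'}$ to the $\psi$-images of the vertices of $G'$. The conjunction of these atoms and of the equalities $x=x$ defines $R_G$.

Conversely, take a qfpp-definition of a non-empty relation over $\Rel(\cG)$. Expand each atom into equalities and $E_H$-atoms, and identify the variables that are linked by equalities. The $E_H$-atoms are now the edges of a pattern $G$, and the relation defined is $R_{G,\bx}$ for a suitable $\bx$. Each original atom gives a homomorphism from a member of $\cG$ to $G$, and these homomorphisms cover $G$.
\end{proof}

Since $K_2$ covers every pattern, the non-empty members of $\qf{E_H}$ are exactly the non-empty relations $R_{G,\bx}$.

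\begin{remark}\label{rem:bipartite}
A bipartite pattern $G$ with an edge covers $K_2$, and so $R_G$ qfpp-defines $E_H$. If $H$ is bipartite, every other pattern gives a relation that is empty or defined by equalities. In that case the only strong partial clone that can lie strictly above $\pPol(H)$ is the set of all partial functions (compare~\cite{HR}).
\end{remark}

From now on, $H$ is non-bipartite.

\subsection{Closed graphs}

Different patterns can give the same relation, because edges and equalities may be implied by other edges. The next definition rules this out.

\begin{definition}
A graph $K$ is \emph{closed} if the following hold for all vertices $u,v$ of $K$.
\begin{enumerate}
\item If $u\neq v$, then $\chi(u)\neq\chi(v)$ for some $\chi\colon K\to H$.
\item If $(u,v)\notin E_K$, then $(\chi(u),\chi(v))\notin E_H$ for some $\chi\colon K\to H$.
\end{enumerate}
\end{definition}

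The case $u=v$ of the second condition shows that closed graphs are $H$-colorable. They clearly form a hereditary class.

\begin{lemma}\label{lem:transfer}
Suppose that $R_{G,\bx}=R_{G',\bx'}$, that $K$ is closed, and that $\varphi\colon G\to K$. Then $x'_i\mapsto\varphi(x_i)$ is a well-defined homomorphism from $G'$ to $K$.
\end{lemma}

\begin{proof}
For every $\chi\colon K\to H$, the tuple $(\chi\varphi(x_i))_i$ lies in $R_{G',\bx'}$. If $x'_i=x'_j$, then no $\chi$ separates $\varphi(x_i)$ from $\varphi(x_j)$, so these vertices are equal. If $x'_ix'_j$ is an edge, then every $\chi$ sends $(\varphi(x_i),\varphi(x_j))$ into $E_H$, so this pair is an edge of $K$.
\end{proof}

For $r\geq2$, let $J_r$ consist of a clique $a_1,\ldots,a_r$ and two further non-adjacent vertices $b_1,b_2$, where $b_i$ is joined to every $a_j$ with $j\neq i$. This is a path of length three fully joined to a clique, a gadget that is used in~\cite{BCL} to pp-define disequality.

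\begin{definition}\label{def:r}
Let $r(H)$ be the largest $r\geq 2$ for which some homomorphism $J_r\to H$ sends $(b_1,b_2)$ to a pair outside $E_H$.
\end{definition}

The value $r=2$ is always admissible. Indeed, a shortest odd cycle is induced, and three steps along it lead to a vertex that is not adjacent to the starting one. If $\omega(H)\geq3$, then $r=\omega(H)-1$ is admissible, since $b_1$ and $b_2$ can both be sent to the spare vertex of a largest clique. Hence
\[
\max\{2,\omega(H)-1\}\leq r(H)\leq\omega(H).
\]
For example, $r(K_k)=k-1$, while a $5$-cycle with $p$ universal vertices added has $r=\omega=p+2$.

Fix a homomorphism as in Definition~\ref{def:r} for $r=r(H)$, with image in a non-bipartite component $H_0$ of $H$. The last condition is automatic if $r(H)\geq 3$, and for $r(H)=2$ we use a shortest odd cycle. Fix also $\lambda\geq2$ such that any two vertices of $H_0$, equal or not, are joined by walks of every length at least $\lambda$. A \emph{thread} added to a graph is a path of length at least $3\lambda$ whose ends lie in the graph and whose inner vertices are new.

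\begin{lemma}\label{lem:threads}
Let $G$ be obtained from an $r(H)$-colorable graph $Q$ by adding any number of threads, with ends in $Q$ and pairwise disjoint interiors. Then $G$ is closed.
\end{lemma}

\begin{proof}
We use only homomorphisms into $H_0$, and we write $a_j,b_i$ for the images of the vertices of $J_{r(H)}$. Note that $b_1\neq a_1$, because $b_2$ is adjacent to $a_1$ but not to $b_1$.

Suppose first that there are no threads, and let $u,v$ be given. Start from the homomorphism that sends the $j$-th color class to $a_j$. If $u$ and $v$ have the same color, say $1$, this homomorphism makes them non-adjacent. If moreover $u\neq v$, then moving $u$ to $b_1$ separates them. If they have different colors, say $1$ and $2$, they are already separated. If moreover they are non-adjacent, we may move $u$ to $b_1$ and $v$ to $b_2$.

In general, each thread contains three subpaths of length $\lambda$ with disjoint interiors. One of these interiors avoids both $u$ and $v$, and we delete it. What remains is $Q$ with pendant paths attached, which is $r(H)$-colorable. The first case gives the required homomorphisms on this graph, and they extend to $G$ by the choice of $\lambda$.
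\end{proof}

\subsection{The unique cover}

For odd $g\geq3$, let $S_g=R_{C_g+K_2}$. This relation says that $g$ variables form a closed walk and that two further variables form an edge.

\begin{theorem}\label{thm:cover}
Let $H$ be a non-bipartite graph.
\begin{enumerate}
\item The intersection of the clones $\pPol(S_g)$ is the least strong partial clone that strictly contains $\pPol(H)$. It is not finitely related.
\item If $\Gamma$ is finite and $\pPol(H)\subsetneq\pPol(\Gamma)$, then $\pPol(S_g)\subseteq\pPol(\Gamma)$ for all large odd $g$.
\item Let $g\geq og(H)$ be odd, and let $\pPol(H)\subseteq\pPol(\Gamma)\subseteq\pPol(S_g)$. Then $\Pol(\Gamma)=\Pol(H)$. If $\Gamma$ is finite, then $\Csp(\Gamma)$ is CV-equivalent to \textsc{$H$-Coloring}.
\end{enumerate}
\end{theorem}

\begin{proof}
The patterns covered by $C_g+K_2$ are the edgeless ones and those that admit a homomorphism from $C_g$. These classes increase with $g$, and their union is the class $\cN$ of patterns that are edgeless or non-bipartite. By Lemma~\ref{lem:cover}, $\Rel(\cN)$ is the increasing union of the weak co-clones $\qf{S_g}$, and is therefore a weak co-clone.

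By Remark~\ref{rem:bipartite}, every weak co-clone strictly contained in $\qf{E_H}$ is contained in $\Rel(\cN)$. On the other hand, suppose that $E_H=R_{G,\bx}$. Then $G$ has an edge, since $E_H$ has no constant tuple. Also $G\to K_2$ by Lemma~\ref{lem:transfer}, since $K_2$ is closed. Hence $E_H\notin\Rel(\cN)$. With Theorem~\ref{thm:galois}, this proves (2) and the first claim of (1).

If $\Rel(\cN)$ were finitely generated, it would equal some $\qf{S_g}$. Choose an odd $g'>\max\{g,3\lambda\}$. The cycle $C_{g'}$ is an edge with one thread added, so it is closed. We would have $R_{C_{g'}}=R_{G,\bx}$ for a pattern $G$ covered by $C_g+K_2$, and $G$ would have an edge. Lemma~\ref{lem:transfer} would then give $C_g\to G\to C_{g'}$, which is impossible.

For (3), note that $C_g\to H$, so that $E_H(x,y)\equiv\exists z_1,\ldots,z_g\colon S_g(z_1,\ldots,z_g,x,y)$. All the edges of an instance can share the same variables $z_1,\ldots,z_g$. This is a CV-reduction from \textsc{$H$-Coloring} to $\Csp(\{S_g\})$, and the rest follows from Theorems~\ref{thm:galois} and~\ref{thm:reductions}.
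\end{proof}

\section{The sublattices above a non-bipartite graph}\label{sec:sublattices}

We now determine the lattices that embed between $\pPol(H)$ and a strictly larger finitely related clone. We first find a restriction that holds on every finite domain, and then show that it is the only one.

\subsection{A restriction on every domain}

\begin{lemma}\label{lem:restriction}
For every finite set $D$, the lattice $\cW_D$ embeds in $\prod_{n\geq1}\cU(D^n)$.
\end{lemma}

\begin{proof}
For $W\in\cW_D$, let $W_n$ be the set of its $n$-ary relations. It contains $D^n$ and is closed under intersections, so the complements of its members form an element of $\cU(D^n)$. The resulting map is injective and preserves meets.

Let $R$ be a non-empty $n$-ary relation in $\qf{W\cup W'}$. A qfpp-definition of $R$ uses only the $n$ variables of $R$. Its equalities and its atoms from $W$ define a member of $W_n$, and its other atoms define a member of $W'_n$. Thus the $n$-ary relations of the join are exactly the sets $R_1\cap R_2$ with $R_1\in W_n$ and $R_2\in W'_n$; this includes the empty relation. After taking complements, this says that joins are preserved.
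\end{proof}

The absence of quantifiers is essential here. Auxiliary variables would let the arities interact, and by~\cite{Bul} no such restriction holds for total clones.

\subsection{Realizing union-closed families}

\begin{lemma}\label{lem:embedding}
Let $g\geq3$ be odd and let $I$ be a set of positive integers. There is an embedding $W\colon\cU(I)\to\cW_V$ such that $S_g\in W(\cT)\subseteq\qf{E_H}$ for every $\cT$. If $I$ is finite, then each $W(\cT)$ is generated by finitely many relations.
\end{lemma}

\begin{proof}
Fix an odd $\ell\geq\max\{g,3\lambda\}$. For $i\in I$ let $B_i=A_i^{(\ell)}$, on pairwise disjoint vertex sets. These graphs are connected, and mutually rigid by Lemma~\ref{lem:subdivision}. For a finite $X\subseteq I$, let $B_X$ be the union of the $B_i$ with $i\in X$, and let $B_\emptyset=K_1$. Each $B_X$ is closed by Lemma~\ref{lem:threads}, and
\begin{equation}\label{eq:order}
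B_X\to B_Y\quad\Longleftrightarrow\quad X\subseteq Y.
\end{equation}

Call a pattern \emph{wild} if it maps to no $B_X$. The cycle $C_g$ is wild, since the $B_i$ have girth at least $3\ell$. Given distinct vertices $u\in B_i$ and $v\in B_j$, where $i=j$ is allowed, take disjoint copies of $B_i$ and $B_j$ and identify $u$ in the first with $v$ in the second. We call the resulting graph a \emph{clash}. Every clash is wild, because a homomorphism to $B_X$ would have to be the identity on both copies.

Let $\cZ$ consist of $C_g+K_2$ and of all graphs $Z+B_i$, where $Z$ is a clash and $i\in I$. For $\cT\in\cU(I)$, put
\[
\cG_\cT=\cZ\cup\{B_X\mid X\in\cT\},\qquad W(\cT)=\qf{\Rel(\cG_\cT)}=\Rel(\cG_\cT^*).
\]
Then $S_g\in W(\cT)\subseteq\qf{E_H}$, and $\cG_\cT$ is finite if $I$ is. It remains to show that $W$ is an embedding.

\smallskip\noindent\emph{Claim.} Every $G\in\cG_\cT^*$ is of one of two types:
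\begin{enumerate}
\item[(a)] $G$ is wild and covered by $\cZ$;
\item[(b)] for some $X\in\cT$, the pattern $G$ is covered by $B_X$, and $B_X\to G\to B_X$.
\end{enumerate}

If $C_g\to G$, then $G$ is covered by $C_g+K_2$ and has type (a). Assume that $C_g\not\to G$. All the other members of $\cG_\cT$ are covered by the graphs $B_i$, and hence so is $G$. If a clash $Z$ maps to $G$, then $G$ is covered by the graphs $Z+B_i$ and again has type (a).

Assume now that no clash maps to $G$ either. Then, over all $i\in I$ and all homomorphisms $B_i\to G$, each vertex of $G$ is the image of at most one vertex, which we call its \emph{origin}. In particular, only finitely many $B_i$ map to $G$. Let $X$ be the union of all $Y\in\cT$ with $B_Y\to G$. This is a finite union, so $X\in\cT$ and $B_X\to G$. No member of $\cZ$ maps to $G$, so each edge of $G$ is covered by some $B_Y$ with $Y\subseteq X$, and hence by $B_X$. Send each non-isolated vertex of $G$ to its origin, and each isolated vertex to any vertex of $B_X$. This is a homomorphism $G\to B_X$, which proves the claim.

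\smallskip\noindent\emph{Joins.} The map $W$ is monotone, and $B_{X\cup Y}$ is covered by $\{B_X,B_Y\}$. Hence $W(\cT\vee\cT')=W(\cT)\vee W(\cT')$.

\smallskip\noindent\emph{Meets.} Let $R\in W(\cT)\cap W(\cT')$ be non-empty, say $R=R_{G,\bx}=R_{G',\bx'}$ with $G\in\cG_\cT^*$ and $G'\in\cG_{\cT'}^*$. If $G$ or $G'$ has type (a), then $R\in W(\cT\cap\cT')$. Otherwise both have type (b), with sets $X\in\cT$ and $X'\in\cT'$. Lemma~\ref{lem:transfer} gives $B_{X'}\to G'\to B_X$ and $B_X\to G\to B_{X'}$. So $X=X'$ by~\eqref{eq:order}. Since $G$ is covered by $B_X$, we again have $R\in W(\cT\cap\cT')$.

\smallskip\noindent\emph{Injectivity.} It suffices to show that $R_{B_X}\in W(\cT)$ implies $X\in\cT$. The relation $R_{B_X}$ is non-empty, so it equals $R_{G,\bx}$ for some $G\in\cG_\cT^*$. By Lemma~\ref{lem:transfer} we have $G\to B_X$. Thus $G$ has type (b), with a set $X'\in\cT$ such that $X'\subseteq X$. Applying Lemma~\ref{lem:transfer} to $G\to B_{X'}$ gives $B_X\to B_{X'}$. Hence $X=X'\in\cT$.
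\end{proof}

The two lemmas combine into our first main result.

\begin{theorem}\label{thm:sublattices}
Let $H$ be a non-bipartite graph, and let $\Gamma$ be a finite language with $\pPol(H)\subsetneq\pPol(\Gamma)$. The following are equivalent for a lattice $L$.
\begin{enumerate}
\item $L$ embeds in the interval $[\pPol(H),\pPol(\Gamma)]$ of $\cL_V$.
\item $L$ embeds in $\cL_D$ for some finite set $D$.
\item $L$ embeds in a direct product of countably many finite upper bounded lattices.
\end{enumerate}
The embedding in (1) can be chosen so that every clone in its image has total part $\Pol(H)$.

A finite lattice satisfies these conditions if and only if it is upper bounded. In that case the image can be chosen to consist of clones $\pPol(\Gamma_a)$, $a\in L$, where each $\Gamma_a$ is finite and $\Csp(\Gamma_a)$ is CV-equivalent to \textsc{$H$-Coloring}.
\end{theorem}

\begin{proof}
Clearly (1) implies (2). If (2) holds, then the dual of $L$ embeds in $\prod_n\cU(D^n)$, by Theorem~\ref{thm:galois} and Lemma~\ref{lem:restriction}. The factors are finite and lower bounded by Lemma~\ref{lem:U}(2), which gives (3).

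Assume (3). By both parts of Lemma~\ref{lem:U}, the dual of $L$ embeds in $\cU(I)$ for some countable $I$. By Theorem~\ref{thm:cover}(2), there is an odd $g\geq og(H)$ with $\pPol(S_g)\subseteq\pPol(\Gamma)$. Lemma~\ref{lem:embedding} and Theorem~\ref{thm:galois} now embed $L$ in $[\pPol(H),\pPol(S_g)]$. This proves (1), and the claim on total parts follows from Theorem~\ref{thm:cover}(3).

If $L$ is finite, then finitely many factors in (3) suffice to separate its elements, so $I$ can be taken finite. Then $L$ is upper bounded by Lemma~\ref{lem:U}(2), and the converse is trivial. The last assertion follows from the finite case of Lemma~\ref{lem:embedding} and from Theorem~\ref{thm:cover}(3).
\end{proof}

In particular, the interval between $\pPol(H)$ and the odd-cycle clone of~\cite{BCL} contains a copy of $\cL_D$ for every finite $D$. The theorem also has consequences that do not mention graphs.

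\begin{corollary}\label{cor:domains}
Let $D$ be a finite set with $|D|\geq2$. A lattice embeds in $\cL_D$ if and only if it embeds in a direct product of countably many finite upper bounded lattices. In particular, any two of these lattices $\cL_D$ embed in each other.
\end{corollary}

\begin{proof}
For $|D|\geq3$, apply Theorem~\ref{thm:sublattices} to the complete graph on $D$ and to $\Gamma=\{S_3\}$. For $D=\{0,1\}$, it remains to embed $\cU(\N)$ in $\cW_D$. Replace $E_H$ by the symmetric relation $\{(0,0),(0,1),(1,0)\}$. The proofs of Lemmas~\ref{lem:cover} and~\ref{lem:transfer} are unchanged. Homomorphisms are now the indicator functions of independent sets, so the independent sets of size at most two show that every graph is closed. The proof of Lemma~\ref{lem:embedding} uses $H$ only through these two lemmas and the closedness of the $B_X$. It therefore applies, with $g=\ell=3$.
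\end{proof}

Finite upper bounded lattices satisfy the meet-semidistributive law~\cite{FJN}
\[
x\wedge y=x\wedge z\ \Longrightarrow\ x\wedge y=x\wedge(y\vee z).
\]
This law passes to products and sublattices, so it holds in every $\cL_D$ and excludes $M_3$. On the other hand, no non-trivial lattice identity holds in all finite upper bounded lattices~\cite{Day}. Hence none holds in the intervals of Theorem~\ref{thm:sublattices}.

\section{Counting the clones of a given arity}\label{sec:count}

Recall that $\nu_H(n)$ counts the clones $\pPol(R)\supsetneq\pPol(H)$ with $R$ non-empty and $n$-ary and with $\Csp(R)$ \NP-complete. By~\cite{BCL}, it is zero exactly for $n<og(H)$. At $n=og(H)$ it equals $1$. Indeed, the pattern of such a relation is non-bipartite and $H$-colorable, and on at most $n$ vertices it can only be $C_n$. This section determines the growth of $\nu_H(n)$. We write $r=r(H)$, and the constants in the $O$-notation depend on $H$.

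\subsection{The upper bound}

\begin{lemma}\label{lem:upper}
The set $\qf{E_H}$ contains at most $2^{(1-1/r+o(1))n^2/2}$ relations of arity $n$.
\end{lemma}

\begin{proof}
Let $R\in\qf{E_H}$ be non-empty and $n$-ary. Identify two coordinates if they are equal in every tuple of $R$, and join two classes if their entries are adjacent in every tuple. This gives a graph $G$ and a tuple $\bx$ with $R\subseteq R_{G,\bx}$. Every atom of a qfpp-definition of $R$ is among these equalities and edges, so $R=R_{G,\bx}$. By construction $G$ is closed. Thus $R$ is determined by one of at most $n^n$ partitions and by a closed graph on at most $n$ vertices.

We apply Theorem~\ref{thm:ABT} to the class of closed graphs. Their cliques have bounded size, so only $s=0$ can occur. All $r$-colorable graphs are closed by Lemma~\ref{lem:threads}. The $(r+1)$-colorable graph $J_{r+1}$ is not closed, by Definition~\ref{def:r}. Hence $c=r$.
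\end{proof}

\subsection{A matching construction}

There are enough $r$-colorable graphs to match this bound, but their relations often define each other. For $r=2$, all those with an edge give the single clone $\pPol(H)$. We shall keep them apart using only $O(\log n)$ further vertices.

Let $n$ be large and put $t=\lceil\log_2n\rceil$, so that $\binom{2t}{t}\geq n$. Fix an odd $\ell\geq3\lambda$. The construction has three parts.

\begin{itemize}
\item \emph{The body.} Take disjoint sets $U_1,\ldots,U_r$ of size $N\leq n$, with union $U$. For each $i$ take a set $P_i$ of $2t$ new vertices, called \emph{pins}, and let $P$ be the set of all pins. Join each vertex of $U_i$ to $t$ pins of $P_i$, using different sets of pins for different vertices. For a set $X$ of edges between different sets $U_i$, let $Q_X$ be this graph with the edges of $X$ added. It is $r$-colorable: give $U_i$ the color $i$ and $P_i$ any other color.

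\item \emph{The frame.} Let $m$ be the least integer with $m\geq20(2|P|+1)$ and $m\equiv1\pmod 3$. Let $A$ be the graph on $\mathbb Z_m$ in which two vertices are adjacent when they differ by $\pm1$ or $\pm2$, and put $F=A^{(\ell)}$. The $2|P|+1$ vertices $0,20,\ldots,40|P|$ are pairwise at distance at least $10\ell$ in $F$. Let $e$ be an edge of $F$ at the vertex $0$. Divide the other $2|P|$ vertices into pairs $\{c_p,d_p\}$, one for each pin $p$.

\item \emph{The links.} Join each pin $p$ to $c_p$ and to $d_p$ by new paths of length $4\ell$.
\end{itemize}

Call the resulting graph $G_X$. It has $rN+O(\log n)$ vertices, so we may take $N=n/r-O(\log n)$ with $G_X$ having at most $n$ vertices. Both $G_X$ and $G_X-e$ arise from an $r$-colorable graph by adding threads. They are therefore closed, by Lemma~\ref{lem:threads}.

The graph $A$ is not $3$-colorable, because a $3$-coloring would have period $3$. After any vertex is deleted, the other $m-1$ vertices can be colored with period $3$. Hence every endomorphism of $A$ is surjective, and $F$ is a core by Lemma~\ref{lem:subdivision}. Moreover, $F$ is connected, has girth $3\ell$, and each of its edges lies on a cycle of length $3\ell$.

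\begin{lemma}\label{lem:frozen}
Let $|X|=|Y|$, and let $\varphi\colon G_X\to G_Y$ be a homomorphism whose image contains the vertex $0$ of the frame. Then $\varphi$ is an isomorphism.
\end{lemma}

\begin{proof}
A closed walk of length $3\ell$ in $G_Y$ contains an odd cycle of length at most $3\ell$. This cycle is too short to use a link, so it lies in $F$ or in $Q_Y$. In the first case it has length $3\ell$ and is the whole walk. In the second case the walk stays within distance $2\ell$ of $Q_Y$, and so it is disjoint from $F$. Since $F$ is a connected union of cycles of length $3\ell$, it follows that either $\varphi(F)\subseteq F$, or $\varphi(F)$ lies within distance $2\ell$ of $Q_Y$.

Every vertex of $G_X$ is within distance $4\ell+1$ of $F$. Under the second alternative, the whole image of $\varphi$ would lie within distance $6\ell+1$ of $Q_Y$. But the vertex $0$ is at distance at least $14\ell$ from $Q_Y$. Hence $\varphi(F)\subseteq F$, and $\varphi$ restricts to an automorphism of the core $F$.

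Let $p$ be a pin. The vertices $\varphi(c_p)$ and $\varphi(d_p)$ are at distance at least $10\ell$ in $F$, and the image of the two links at $p$ is a walk of length $8\ell$ between them. A path between vertices of $F$ that leaves $F$ contains two entire links. The walk must therefore consist of the two links at some pin $p'$, with $\varphi(p)=p'$ and $\{\varphi(c_p),\varphi(d_p)\}=\{c_{p'},d_{p'}\}$. As $\varphi$ is injective on $F$, it permutes the pins and the links.

Finally, let $u\in U$. Then $\varphi(u)$ is adjacent to $t\geq2$ distinct pins. So $\varphi(u)\in U$, and the pins of $\varphi(u)$ are exactly the images of the pins of $u$. Different vertices of $U$ have different sets of pins, and hence $\varphi$ permutes $U$. Thus $\varphi$ is a bijective homomorphism between graphs with equally many edges.
\end{proof}

\begin{lemma}\label{lem:hard}
The problem $\Csp(\{R_{G_X}\})$ is \NP-complete. If $H$ is connected, then $\Pol(R_{G_X})=\Pol(H)$.
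\end{lemma}

\begin{proof}
Let $uv$ be an edge at the midpoint of a link, and let $E'$ be the projection of $R_{G_X}$ onto the coordinates $u,v$. Clearly $E'\subseteq E_H$. Map $Q_X$ to an $r$-clique of $H_0$, the vertices of $A$ anywhere in $H_0$, and $(u,v)$ to any pair in $E_{H_0}$. The remaining vertices are the interiors of paths of length at least $\lambda$, so this map extends to a homomorphism. Hence $E_{H_0}\subseteq E'$.

The formula $E'(x,y)\wedge E'(y,x)$ thus pp-defines a loopless non-bipartite graph, which is $H$ itself if $H$ is connected. Both claims follow from Theorem~\ref{thm:reductions} and the theorem of Hell and Ne\v{s}et\v{r}il~\cite{HN90}.
\end{proof}

This brings us to our second main result.

\begin{theorem}\label{thm:count}
Let $H$ be a non-bipartite graph and let $r=r(H)$. Then, as $n\to\infty$,
\[
\nu_H(n)=2^{(1-1/r+o(1))n^2/2}.
\]
Among the clones counted there are $2^{(1-1/r)n^2/2-O(n\log n)}$ pairwise incomparable ones, which have total part $\Pol(H)$ if $H$ is connected. Moreover, the number of strong partial clones that contain $\pPol(H)$ and are determined by sets of $n$-ary relations is
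\[
2^{2^{(1-1/r+o(1))n^2/2}}.
\]
\end{theorem}

\begin{proof}
Both upper bounds follow from Lemma~\ref{lem:upper} and Theorem~\ref{thm:galois}.

There are $M=\binom r2N^2=(1-1/r)n^2/2-O(n\log n)$ possible edges between different sets $U_i$. Among the graphs $G_X$ with $|X|=\lfloor M/2\rfloor$, choose one from each isomorphism class, and call the resulting family $\cG$. Then
\[
|\cG|\geq\frac{2^M}{(M+1)\,n!}=2^{(1-1/r)n^2/2-O(n\log n)}.
\]

We claim that for no $G_Y\in\cG$ is $R_{G_Y}$ qfpp-definable from the relations of the other members. Suppose otherwise, and write $R_{G_Y}=R_{G_Y,\mathbf y}$. This relation is non-empty, so by Lemma~\ref{lem:cover} it equals $R_{G,\bx}$ for a pattern $G$ covered by $\cG\setminus\{G_Y\}$. Since $G_Y$ is closed, Lemma~\ref{lem:transfer} shows that $\psi\colon x_i\mapsto y_i$ is a homomorphism from $G$ to $G_Y$.

By Lemma~\ref{lem:frozen}, no homomorphism from another member of $\cG$ to $G_Y$ has $e$ in its image. As those members cover $G$, the map $\psi$ is a homomorphism from $G$ to $G_Y-e$. For every $\chi\colon G_Y-e\to H$, the tuple $(\chi(y_i))_i=(\chi\psi(x_i))_i$ therefore lies in $R_{G,\bx}=R_{G_Y,\mathbf y}$. So every such $\chi$ sends the ends of $e$ to adjacent vertices. This contradicts the fact that $G_Y-e$ is closed, and the claim is proved.

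Repeat a coordinate if necessary, so that all the relations $R_{G_X}$ have arity $n$. By the claim and Theorem~\ref{thm:galois}, different subsets of $\cG$ determine different strong partial clones, and the clones of the individual members are pairwise incomparable. They all contain $\pPol(H)$, and being incomparable they contain it strictly. Lemma~\ref{lem:hard} completes the proof.
\end{proof}

For instance, $\nu_H(n)=2^{(1/4+o(1))n^2}$ for every odd cycle, including the triangle. For both $K_4$ and the wheel with five spokes, $\nu_H(n)=2^{(1/3+o(1))n^2}$.

\section{Conclusion and Future Research}\label{sec:conclusion}

The scarcity of inclusions found in~\cite{BCL} is confined to bipartite graphs and to low arities. Above a non-bipartite graph, and below any strictly larger finitely related clone, one finds every lattice that strong partial clones on a finite set can form at all. Every finite such lattice can be realized by problems that are CV-equivalent to \textsc{$H$-Coloring}. The number of clones of arity $n$ is governed by $r(H)$, which differs from the clique number by at most one.

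Theorem~\ref{thm:sublattices} describes sublattices, and our embeddings need not be onto intervals.

\begin{question}
Which finite upper bounded lattices are isomorphic to an interval above $\pPol(H)$? Does the answer depend on the non-bipartite graph $H$?
\end{question}

The two bounds in Theorem~\ref{thm:count} also have different error terms, since the upper bound comes from a general theorem on hereditary classes.

\begin{question}
Is $\log_2\nu_H(n)=(1-1/r(H))n^2/2+O(n\log n)$ for every non-bipartite $H$?
\end{question}

\end{document}
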